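# FedHC: Near-Optimal Global-Update Stability for Non-convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-update stability measures how far a federated model moves when one client is replaced. The bound known for FedSAGD stays finite as training continues, but it does not decrease with the number of clients $m$. We determine the best possible bound, up to logarithms, in the high-accuracy regime. Consider smooth, $Z$-Lipschitz, non-convex losses on $\mathbb R^d$ with weight decay $\mu$. Among algorithms that return a point with gradient norm at most $\epsilon Z$ and small excess loss, the optimal stability is $\tilde\Theta\big(\frac Z\mu\cdot\frac{\sqrt d}{m\epsilon}\big)$. The best earlier bound we know of has $d^{2/3}$ in place of $\sqrt d$. Our algorithm, FedHC, uses a chain of holdout cohorts to find a stationary point from $\tilde O(\epsilon^{-2}+\kappa d^3)$ sampled clients, where $\kappa$ is the condition number. Its initialization is an exhaustive search. Without that search, FedSAGD run on a random pool of clients achieves $\tilde O\big(\frac Z\mu\cdot\frac d{m\epsilon}\big)$ for any number of rounds.

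## 1 Introduction

A federated model is trained on some clients and then used by others. One way to certify this transfer is to show that replacing a training client barely changes the model.

The FedSAGD paper [1] calls this property global-update stability. For two runs whose client sets differ in one member, its Theorem 3.7 gives

$$\mathbb E\|x_T-x_T'\|\le\frac{1-(1-\Gamma)^T}{\Gamma}\cdot\frac{2+2\beta}{\lambda+\mu}\,(\sigma_l^2+2\sigma_g^2+2Z^2)^{1/2}.\tag{1}$$

Here $\beta$ is the momentum, $\lambda$ is the proximal weight, $\sigma_l^2$ and $\sigma_g^2$ are variance bounds, and $\Gamma\le\mu/(\lambda+\mu)$.

As $T$ grows, the right side tends to at least $2Z/\mu$. This is the diameter of a ball containing every stationary point of the regularized objective. So (1) keeps the two models in a common region, but it does not bring them together as clients are added. We ask how small the left side can be for an algorithm that still finds an approximate stationary point.

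### 1.1 Main contributions

Write $R=Z/\mu$.

- **A vanishing bound for FedSAGD.** We run it on $n$ sampled clients and round its output. The stability is then $\tilde O(R\sqrt{nd}/m)$ for every horizon and all hyperparameters (Corollary 3.5).
- **A better dependence on dimension.** FedHC reaches gradient norm $\epsilon Z$ with stability $\tilde O\big(\frac Rm(\frac{\sqrt d}{\epsilon}+\sqrt\kappa\,d^2)\big)$ (Theorem 3.6(a)). The main new tool answers adaptively chosen queries with nearly the error of non-adaptive ones (Theorem 4.1).
- **A matching lower bound.** The leading term is optimal up to logarithms (Theorem 3.6(b)).

These results have three limits. First, they average over random client sets, as Definition 3.5 of [1] does, whereas the proof of (1) treats each neighboring pair. Second, they compare output laws, so the two runs are coupled as in Section 3.2 and need not share minibatches. Third, the initialization of FedHC takes time exponential in $d$, as does that of the method it improves on.

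## 2 Related work

**Generalization and stability in centralized learning.** Hardt et al. [2] bound the stability of non-convex SGD by a quantity that grows with time. Time-uniform bounds for noisy methods [3, 4] involve log-Sobolev or ergodicity constants that can be exponentially large.

Subsampling and differential privacy give stability in total variation [5]. Arora et al. [6] obtain private rates for stationary points. The closest result to ours is that of Lowy, Ullman and Wright [7], who add a global warm start and reach the dimension factor $d^{2/3}$. We take the warm start from them.

**Generalization and stability in federated learning.** Sun, Niu and Wei [8] study on-average stability under the replacement of one sample. Recent analyses cover relaxed initialization [9] and matrix momentum [10], with bounds that depend on the training horizon. We use the client-level notion of [1].

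**Adaptive reuse of data.** General mechanisms answer $q$ adaptive queries from $n$ samples with error $\tilde O(q^{1/4}/\sqrt n)$ [11]. Our mechanism combines description-length arguments for holdout sets [12] with mistake-driven updates, as in private multiplicative weights [13]. To our knowledge, chaining holdouts so that the number of corrections decays geometrically is new.

Blanc [14] showed that subsampling with a small output range gives a form of on-average stability. Theorem 3.4 is a total-variation statement of this kind, proved by the standard maximal inequality used in [15]. The reduction from gradients to scalar queries is from [16], and the anchored gradient estimate is that of SVRG [17].

## 3 Problem formulation

### 3.1 Preliminaries

A client set $\mathcal S$ consists of $m$ clients with losses $F_1,\dots,F_m:\mathbb R^d\to\mathbb R$. As in the convergence analysis of [1], the objective includes weight decay:

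$$\hat f(x)=f(x)+\frac\mu2\|x\|^2,\qquad f=\frac1m\sum_{i=1}^mF_i .$$

**Assumption 3.1.** *Each $\nabla F_i$ is $L$-Lipschitz.*

**Assumption 3.2.** *Each $F_i$ is $Z$-Lipschitz.*

These are Assumptions 3.1 and 3.4 of [1]. FedHC evaluates local losses and gradients exactly. Corollary 3.5 allows any stochastic local oracle.

Put $\hat L=L+\mu$ and $\kappa=\hat L/\mu$. A point is *$\epsilon$-stationary* if $\|\nabla\hat f(x)\|\le\epsilon Z$.

A *cohort* is a list of independent uniform draws from $[m]$. For a cohort $V$, we write $f_V$ and $\hat f_V$ for the objectives averaged over $V$.

The ball $\mathcal B=\{\|x\|\le2R\}$ has an $r$-net $\mathcal X\subset\mathcal B$ with $|\mathcal X|\le(1+4R/r)^d$. We write $[x]$ for a point of $\mathcal X$ nearest to $x$. The letters $c,C$ denote positive absolute constants.

### 3.2 Stability bounds analysis

Let $P_{\mathcal S}$ be the law of the output of an algorithm $\mathcal A$ on $\mathcal S$. Let $W_1$ denote the Wasserstein distance, the least expected Euclidean distance over all couplings.

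**Definition 3.3** (global-update stability). *Draw the clients of $\mathcal S$ independently from a meta-distribution $\mathcal C$. Obtain $\mathcal S^{(i)}$ by redrawing client $i$. Set*

$$\operatorname{stab}(\mathcal A)=\sup_{\mathcal C}\max_i\ \mathbb E\,W_1(P_{\mathcal S},P_{\mathcal S^{(i)}}),$$

*where $\mathcal C$ ranges over distributions on clients satisfying Assumptions 3.1 and 3.2.*

By the usual exchange argument, the expected gap between the loss on unseen clients and the loss on training clients is at most $Z\operatorname{stab}(\mathcal A)$.

All our upper bounds come from total variation (TV) bounds on a finite output set. Correlated sampling [18] realizes any family of laws on such a set from one seed, so that two outputs differ with probability at most twice their TV distance. With that seed, our bounds hold for $\mathbb E\|\mathcal A(\mathcal S)-\mathcal A(\mathcal S^{(i)})\|$ at the cost of a factor 2. Our lower bound holds for every choice of seed.

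**Theorem 3.4.** *Suppose $\mathcal A$ draws a cohort of size $N\le m/2$, uses only the data of the drawn clients, and outputs a point of a fixed finite set $\mathcal X\subset\mathcal B$. Then*

$$\operatorname{stab}(\mathcal A)\le\frac{12R\sqrt{N\log|\mathcal X|}}m .$$

The drawn clients may be reused any number of times. This gives a direct improvement of (1).

**Corollary 3.5.** *Run FedSAGD, with any parameters and horizon, on a cohort $V$ of size $n\le m/2$. Let $x$ be its last iterate or a random iterate. Output $[x]$, using a net of mesh $R/(\kappa\sqrt n)$. With $k_n=d\log(1+4\kappa\sqrt n)$,*

$$\operatorname{stab}\le\frac{12R\sqrt{nk_n}}m,\qquad \mathbb E\|\nabla\hat f([x])\|\le3\,\mathbb E\|\nabla\hat f_V(x)\|+\frac{Z(2+\sqrt{2k_n})}{\sqrt n}.$$

Both results are proved in Appendix A. Accuracy $\epsilon$ calls for $n=\tilde O(d/\epsilon^2)$, which gives stability $\tilde O(Rd/(m\epsilon))$. Our main theorem saves a further factor $\sqrt d$ and shows that no more can be saved.

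**Theorem 3.6** (main theorem). *Suppose Assumptions 3.1 and 3.2 hold.*

**(a)** *Let $\epsilon,\delta\in(0,\frac12]$ and $\ell=\log\frac{\kappa d}{\epsilon\delta}$. Suppose $m\ge C\ell^5(\epsilon^{-2}+\kappa d^3)$. On every client set, with probability at least $1-\delta$, FedHC returns an $\epsilon$-stationary point with $\hat f-\min\hat f\le C\epsilon\sqrt{d\ell}\,ZR$. Moreover,*

$$\operatorname{stab}(\mathrm{FedHC})\le\frac{C\ell^3R}{m}\left(\frac{\sqrt d}{\epsilon}+\sqrt\kappa\,d^2\right).$$

**(b)** *Let $L\ge C\mu$, $d\ge C$ and $Cm^{-1/2}\le\epsilon\le cd^{-3/2}$. Suppose that on every client set, with probability at least $1-c$, an algorithm $\mathcal A$ returns an $\epsilon$-stationary point with $\hat f-\min\hat f\le cZR$. Then*

$$\operatorname{stab}(\mathcal A)\ge\frac{cR}{m\epsilon}\sqrt{\frac d{\log d}} .$$

Take $\delta$ to be a small constant and $\tilde\Omega(m^{-1/2})\le\epsilon\le c(\kappa d^3)^{-1/2}$. Then FedHC meets the requirements of (b), and the two bounds agree up to logarithms. Part (a) is proved in Appendix B and part (b) in Appendix C.

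**Table 1.** Bounds on $\operatorname{stab}/R$ at accuracy $\epsilon$, with logarithms omitted.

| Method | Bound | Exhaustive search |
|---|---|---|
| FedSAGD [1] | $O(1)$ | no |
| Arora et al. [6] | $\sqrt{\kappa d}/(m\epsilon^{3/2})$ | no |
| Lowy, Ullman and Wright [7] | $\kappa^{1/3}d^{2/3}/(m\epsilon)$ | yes |
| Corollary 3.5 | $d/(m\epsilon)$ | no |
| **FedHC**, for $\epsilon\le(\kappa d^3)^{-1/2}$ | $\sqrt d/(m\epsilon)$ | yes |
| **Lower bound** | $\sqrt d/(m\epsilon)$ | allowed |

The rows for [6, 7] treat each client as one record and convert privacy into TV stability. They also hold for worst-case neighbors.

## 4 Methodology

### 4.1 FedHC algorithm

By Theorem 3.4, it suffices to find a stationary point from few clients. FedHC starts near the global minimum, so its descent path is short. It then needs accurate gradients at only a few anchors along this path.

Let $\mathcal X$ be a net of mesh $r=\epsilon R/(8\kappa)$, and set

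$$k=\log\frac{4d|\mathcal X|}\delta,\qquad \varrho=\frac R{\kappa\sqrt k},\qquad q=2d\lceil7\kappa k\rceil,\qquad n=\Big\lceil C_1\Big(\frac{\ell^3}{\epsilon^2}+\ell^4\kappa d^3\Big)\Big\rceil,$$

where $C_1$ is a large absolute constant. The holdout chain uses

$$J=\lfloor\log_4q\rfloor+1,\qquad \ell_0=\log\frac{96Jn}\delta,\qquad \tau=100\sqrt{\ell_0/n}.\tag{2}$$

**Algorithm 1 (FedHC).**

1. Draw independent cohorts $V,W,S_0,\dots,S_J$, each of size $n$.
2. Let $x$ minimize $\hat f_V$ over $\mathcal X$.
3. Repeat at most $\lceil16\kappa\sqrt k/\epsilon\rceil+1$ times:
   - On the first pass, or if $\|x-\bar x\|>\varrho$, set the anchor $\bar x\leftarrow x$. Obtain an estimate $\bar g$ of $\nabla f(\bar x)$ from $2d$ queries to Algorithm 2.
   - Set $g=\bar g+\nabla f_V(x)-\nabla f_V(\bar x)+\mu x$.
   - If $\|g\|\le\frac34\epsilon Z$, output $x$. Otherwise set $x\leftarrow[x-g/\hat L]$.
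4. If the loop ends, more than $q$ queries are needed, or Algorithm 2 halts, output the current $x$.

**Gradient queries.** We use Kashin's theorem in the following form [19]. There is an absolute constant $K$ and, for every $d$, a linear map $U:\mathbb R^{2d}\to\mathbb R^d$ with $\|U\|\le1$, such that each $g\in\mathbb R^d$ equals $Uh(g)$ for some vector with $\|h(g)\|_\infty\le K\|g\|/\sqrt d$.

At an anchor $x$, the queries are the functions

$$a_{x,l}(i)=\frac{\sqrt d}{KZ}\,h_l(\nabla F_i(x))\in[-1,1],\qquad l=1,\dots,2d .$$

We obtain $\bar g$ by applying $KZU/\sqrt d$ to the vector of answers. If each answer is within $t$ of the mean of its query over $[m]$, then $\|\bar g-\nabla f(x)\|\le\sqrt2KZt$.

**Holdout chain.** Let $E_j$ denote averaging over $S_j$. Put $D_j=E_j-E_{j-1}$ and $\langle a,b\rangle_W=\frac1n\sum_{i\in W}a(i)b(i)$. Each level $j\in[J]$ stores a signed sum $A_j$ of earlier queries, initially zero.

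**Algorithm 2 (answering a query $a$).**

1. Round $E_0a$ to the nearest multiple $y_0$ of $\tau$.
2. For $j=1,\dots,J$: while $|D_ja-\tau\langle A_j,a\rangle_W|>\tau$, set $A_j\leftarrow A_j+\sigma a$, where $\sigma$ is the sign of that difference. Halt if any level reaches $q$ updates in total.
3. Answer $y_0+\tau\sum_{j=1}^J\langle A_j,a\rangle_W$.

### 4.2 Convergence analysis

**Proof sketch.** Level $j$ learns to predict the difference between two neighboring cohorts, so by telescoping each answer is close to $E_Ja$. Many corrections at level $j$ would mean that the queries have overfitted those two cohorts. But these cohorts affect the run only through levels $j-1$, $j$ and $j+1$. Comparing the two effects shows that the number of corrections falls by a factor 4 at each level. The last level therefore makes none, and its cohort stays fresh.

**Theorem 4.1.** *Let $\mathcal Q$ be a finite family of functions $[m]\to[-1,1]$. Let $n,q$ be any positive integers with*

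$$n\ge Cq\log^2(2n)\log(2n|\mathcal Q|/\delta).$$

*A fixed rule chooses at most $q$ queries from $\mathcal Q$, each based on the earlier answers. With the parameters (2), with probability at least $1-\delta/2$, Algorithm 2 never halts and every answer is within $(J+2)\tau$ of the mean of its query over $[m]$.*

**Theorem 4.2.** *FedHC draws $N\le C\ell^5(\epsilon^{-2}+\kappa d^3)$ clients. On every client set, with probability at least $1-\delta$, its output is $\epsilon$-stationary and has excess loss at most $\epsilon\sqrt k\,ZR$.*

**Remark 4.3.** Uniform convergence of gradients gives the same accuracy from $\tilde O(d/\epsilon^2)$ draws. In Theorem 4.2 the leading term has no polynomial dependence on $d$ or $\kappa$. Up to logarithms, it is the cost of estimating one gradient at a known point.

## 5 Conclusion

For non-convex federated learning at high accuracy, the constant bound (1) can be replaced by $\tilde O(R\sqrt d/(m\epsilon))$. This rate is optimal up to logarithms among algorithms with small excess loss. We leave open whether it can be reached in polynomial time or for worst-case neighbors, and whether the lower bound holds without the excess-loss condition.

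## A Proofs of Theorem 3.4 and Corollary 3.5

We use two standard facts.

- If a function of $N$ independent variables changes by at most $2b$ when one variable changes, it is sub-Gaussian about its mean with variance proxy $Nb^2$ (McDiarmid).
- The maximum of $M$ centered sub-Gaussian variables with variance proxy $v$ has expectation at most $\sqrt{2v\log M}$.

In particular, let $\Delta$ be the norm of the error of an average of $n$ i.i.d. vectors of norm at most $b$. Then $\mathbb E\Delta\le b/\sqrt n$ and $\Delta$ has variance proxy $b^2/n$. Hence

$$\Pr\big[\Delta>b(1+\sqrt{2u})/\sqrt n\big]\le e^{-u}.\tag{3}$$

**Proof of Theorem 3.4.** Fix $\mathcal S$. Let $I$ be the cohort and $X$ the output. Let $P^{-i}_{\mathcal S}$ be the law of $X$ given $i\notin I$. This event has probability $\pi=(1-1/m)^N\ge\frac12$.

For $x\in\mathcal X$, put $s_i(x)=\operatorname{sign}\big(P^{-i}_{\mathcal S}(x)-P_{\mathcal S}(x)\big)$ and

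$$Y_x=\sum_{i=1}^ms_i(x)\big(\mathbf 1\{i\notin I\}-\pi\big).$$

Each $Y_x$ is centered, and changing one draw changes it by at most 2. Therefore

$$\sqrt{2N\log|\mathcal X|}\ge\mathbb EY_X=\pi\sum_i\sum_x\big|P^{-i}_{\mathcal S}(x)-P_{\mathcal S}(x)\big|\ge\sum_i\mathrm{TV}(P_{\mathcal S},P_{\mathcal S}^{-i}).$$

Now let $\mathcal S$ be random. By exchangeability, each term on the right has expectation at most $\sqrt{2N\log|\mathcal X|}/m$. The same holds for $\mathcal S^{(i)}$, and $P^{-i}_{\mathcal S}=P^{-i}_{\mathcal S^{(i)}}$. Thus

$$\mathbb E\,\mathrm{TV}(P_{\mathcal S},P_{\mathcal S^{(i)}})\le2\sqrt{2N\log|\mathcal X|}/m .$$

Finally, $W_1\le4R\cdot\mathrm{TV}$ on $\mathcal B$, and $8\sqrt2\le12$. ∎

**Proof of Corollary 3.5.** The stability bound is Theorem 3.4.

If $x\in\mathcal B$, rounding changes $\nabla\hat f_V$ by at most $Z/\sqrt n$. If $x\notin\mathcal B$, then $\|\nabla\hat f_V(x)\|\ge Z$ while $\|\nabla\hat f_V([x])\|\le3Z$. In both cases

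$$\|\nabla\hat f_V([x])\|\le3\|\nabla\hat f_V(x)\|+Z/\sqrt n .$$

The two facts above give $\mathbb E\max_{\mathcal X}\|\nabla f_V-\nabla f\|\le Z(1+\sqrt{2k_n})/\sqrt n$. Adding the two bounds proves the claim. ∎

## B Convergence and stability of FedHC

### B.1 Preliminary lemma

The following is a restricted-isometry estimate in the spirit of [20]. We prove it with Maurey's sampling argument.

**Lemma B.1.** *Let $S,W$ be independent cohorts of size $n\ge2$, and let $\delta'\le\frac12$. With probability at least $1-\delta'$, every $A\in\operatorname{conv}(\mathcal Q\cup-\mathcal Q)$ satisfies*

$$\|A\|_S^2\le43\|A\|_W^2+\frac{C\log^2(2n)\log(2|\mathcal Q|/\delta')}n .$$

*Proof.* Write $\#_SE$ for the number of draws of $S$ that lie in $E\subset[m]$. If $E$ is fixed and has mass $p$, then

$$\mathbb E\big[(3/2)^{\#_SE}\,2^{-\#_WE}\big]=(1-p^2/4)^n\le1 .$$

By Markov's inequality, except with probability $e^{-u}$,

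$$\#_SE\le2\,\#_WE+3u.\tag{4}$$

For $1\le j\le\lceil\log_2n\rceil$, put $M_j=\lceil32\cdot4^j\log(5n)\rceil$ and $u_j=M_j\log(2|\mathcal Q|/\delta')$. Apply (4) with $u=u_j$ to each set $\{|A'|>\frac34\cdot2^{-j}\}$, where $A'$ is an average of $M_j$ elements of $\pm\mathcal Q$. The total failure probability is at most $\sum_j(\delta')^{M_j}\le\delta'$.

Given $A$, sample $M_j$ terms from a convex combination that represents it. By Hoeffding's inequality, some resulting average $A'$ is within $2^{-j}/4$ of $A$ at all $2n$ drawn clients. Hence

$$\#_S\{|A|>2^{-j}\}\le2\,\#_W\{|A|>2^{-j-1}\}+3u_j .$$

Multiply by $4^{1-j}/n$ and sum over $j$. The lemma follows from the pointwise bounds

$$A^2\le n^{-2}+\sum_j4^{1-j}\mathbf 1\{|A|>2^{-j}\},\qquad \sum_j4^{1-j}\mathbf 1\{|A|>2^{-j-1}\}\le\tfrac{64}3A^2.\qquad∎$$

### B.2 Proof of Theorem 4.1

Consider the state at the end of the run, whether or not it halted. Let $N_0\le q$ be the number of queries begun. Let $N_j\le q$ be the number of updates at level $j$, and set $N_{J+1}=0$. For $j\in[J]$, put

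$$M_j=N_{j-1}+N_j+N_{j+1},\qquad X_j=N_j+\|A_j\|_W^2 .$$

**Step 1: corrections force a large discrepancy.** At an update $A^+=A+\sigma a$ of level $j$,

$$\sigma D_ja>\tau+\tau\langle A,\sigma a\rangle_W\ge\frac\tau2\big(1+\|A^+\|_W^2-\|A\|_W^2\big),$$

because $\|a\|_W\le1$. Summing over the updates gives

$$D_jA_j\ge\tau X_j/2.\tag{5}$$

**Step 2: short records limit the discrepancy.** The *record* of level 0 is the list of rounded values $y_0$. The record of level $j\ge1$ lists the query number and sign of each of its updates. The record of level $J+1$ is empty. Each entry comes from an alphabet of size at most $2n$.

Fix $j\in[J]$, and condition on $W$ and on every $S_t$ except $S_{j-1}$ and $S_j$. These two cohorts enter only the decisions of levels $j-1$, $j$ and $j+1$. Given the records of those three levels, the run can be replayed without either cohort.

So each triple of records that admits a replay determines a candidate $A$ for $A_j$, and this function does not depend on $S_{j-1}$ or $S_j$. There are at most $(8n)^M$ triples of total length $M$.

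Fix a candidate $A$, and pair the draws of $S_j$ with those of $S_{j-1}$. The $n$ differences of the values of $A$ are independent and symmetric. Conditioning on their absolute values and applying Hoeffding's inequality shows that, except with probability $e^{-u}$,

$$D_jA\le\sqrt{\frac{2u}n}\,\Big(2\|A\|_{S_j}^2+2\|A\|_{S_{j-1}}^2\Big)^{1/2}.\tag{6}$$

Take $u=M\ell_0$, and take a union bound over all triples with $M\ge1$ and over all $j$. The failure probability is at most

$$J\sum_{M\ge1}(8ne^{-\ell_0})^M\le\delta/6 .$$

Outside this event, (6) holds for the actual $A_j$ with $u=M_j\ell_0$.

**Step 3: geometric decay.** Apply Lemma B.1 to each pair $(S_t,W)$ with $\delta'=\delta/(6J+6)$. By the hypothesis on $n$, its additive term is at most $1/q$. When $N_j\ge1$, apply the conclusion to $A_j/N_j$. This gives, for every $t$,

$$\|A_j\|_{S_t}^2\le43\|A_j\|_W^2+N_j^2/q\le43X_j .$$

Combining this with (5) and (6) gives $\tau X_j/2\le\sqrt{344M_j\ell_0X_j/n}$. Therefore

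$$N_j\le X_j\le\frac{1376\,\ell_0}{n\tau^2}M_j\le\frac{M_j}6 .$$

So $5N_j\le N_{j-1}+N_{j+1}$, which also holds when $N_j=0$. Backward induction from $N_{J+1}=0$ yields $N_j\le N_{j-1}/4$. Hence $N_j\le4^{-j}q$. In particular, the chain did not halt, and $N_J=0$.

**Step 4: the last cohort is fresh.** Consider the run with level $J$ removed. Its queries are independent of $S_J$. Except with probability $2qe^{-n\tau^2/2}\le\delta/6$, each of them has $E_Ja$ within $\tau$ of its mean over $[m]$.

When $N_J=0$, this run and the actual run ask the same queries. The exit conditions of Algorithm 2 put each answer within $\tau/2+J\tau$ of

$$E_0a+\sum_{j=1}^JD_ja=E_Ja .$$

The three failure probabilities sum to at most $\delta/2$. ∎

### B.3 Proofs of Theorem 4.2 and Theorem 3.6(a)

We have $k\le Cd\ell$, $q\le C\kappa d^2\ell$ and $J\le C\ell$. Thus $N=(J+3)n$ satisfies the stated bound.

**Accuracy of the gradients.** Put $e=f_V-f$. Apply (3) with $u=2k$ and take a union bound. With probability at least $1-\delta/2$, all $x,x'\in\mathcal X$ satisfy

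$$|e(x)-e(x')|\le3Z\|x-x'\|\sqrt{k/n},\qquad \|\nabla e(x)-\nabla e(x')\|\le3L\|x-x'\|\sqrt{k/n}.\tag{7}$$

Given $V$, Algorithm 1 is a fixed rule that chooses queries from a family of size at most $2d|\mathcal X|$. For $C_1$ large, the term $\ell^4\kappa d^3$ in $n$ ensures the hypothesis of Theorem 4.1. The term $\ell^3/\epsilon^2$ ensures

$$\sqrt2K(J+2)\tau\le\epsilon/16\qquad\text{and}\qquad\sqrt n\ge48/\epsilon .$$

Work on the event, of probability at least $1-\delta$, where both (7) and the conclusion of Theorem 4.1 hold. Each $\bar g$ then has error at most $\epsilon Z/16$. Since $\|x-\bar x\|\le\varrho$, the second inequality in (7) adds at most $3Z/\sqrt n$. Hence

$$\|g-\nabla\hat f(x)\|\le\epsilon Z/8 .$$

**The initial gap.** A minimizer $x^*$ of $\hat f$ has norm at most $R$. Compare the starting point with $[x^*]$ using the first inequality in (7). Its excess loss is at most

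$$12ZR\sqrt{k/n}+\hat Lr^2/2\le\epsilon\sqrt k\,ZR.\tag{8}$$

**Descent.** The point $x-g/\hat L$ lies in $\mathcal B$, because its norm is at most $(1-1/\kappa)2R+2Z/\hat L=2R$. Rounding therefore moves it by at most $r$. So each step has the form

$$s=-\big(\nabla\hat f(x)+\xi\big)/\hat L,\qquad\|\xi\|\le\epsilon Z/4 .$$

A step is taken only if $\|\nabla\hat f(x)\|\ge5\epsilon Z/8$. By smoothness,

$$\hat f(x)-\hat f(x+s)\ge\frac{\|\nabla\hat f(x)\|^2-\|\xi\|^2}{2\hat L}\ge\frac{\epsilon Z}6\|s\|,\qquad\text{and}\qquad\|s\|\ge\frac{3\epsilon R}{8\kappa}.$$

By (8), the path has length at most $6R\sqrt k$. It therefore has at most $16\kappa\sqrt k/\epsilon$ steps and at most $1+6\kappa k$ anchors. Neither budget is exceeded.

The algorithm thus stops with $\|g\|\le\frac34\epsilon Z$, at an $\epsilon$-stationary point whose excess loss is bounded by (8). This proves Theorem 4.2.

FedHC always outputs a point of $\mathcal X$ and uses only its $N\le m/2$ draws. Theorem 3.4, with $\log|\mathcal X|\le Cd\ell$, now gives Theorem 3.6(a). ∎

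## C Proof of Theorem 3.6(b)

The model will have three blocks. A block $x$ estimates a hidden mean, and a block $y$ stores an error-correcting encoding of $x$. An angular variable forces the encoding to be present at every approximate stationary point with small excess loss. We use random Fourier features [21] for the encoding and the fingerprinting identity [22] in the last step.

It suffices to treat $\mu=1$ with losses that are $C_0$-Lipschitz and $C_0$-smooth, for an absolute constant $C_0$. The substitution $F\mapsto\mu t^2F(\cdot/t)$ with $t=R/C_0$ then gives the general case.

### C.1 The encoding

Let $p=\lfloor c_1d/\log d\rfloor$ for a small absolute constant $c_1$, and let $\Lambda=200\sqrt p$.

**Lemma C.1.** *There is a smooth map $\Phi:\mathbb R^p\to\mathbb R^{d-p-2}$ with $\|\Phi(x)\|=1$, $\|D\Phi\|\le C\sqrt d$ and $\|D^2\Phi\|\le Cd^{3/2}$, such that*

$$\|\Phi(x)-\Phi(x')\|\ge1\qquad\text{whenever }2/\Lambda\le\|x-x'\|\le6 .$$

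*Proof.* Let $M=\lfloor d/4\rfloor$, and draw independent $\omega_1,\dots,\omega_M\sim N(0,\Lambda^2I_p)$. Put

$$\Phi(x)=M^{-1/2}\big(\cos\langle\omega_l,x\rangle,\ \sin\langle\omega_l,x\rangle\big)_{l\le M},$$

padded with zeros. With probability tending to one, the matrix with rows $\omega_l$ has operator norm at most $3\Lambda\sqrt M$. Then $\|D\Phi\|\le3\Lambda$ and $\|D^2\Phi\|\le9\Lambda^2\sqrt M$. Also, $\gamma(v)=\frac1M\sum_l\cos\langle\omega_l,v\rangle$ is $3\Lambda$-Lipschitz.

On the shell $2/\Lambda\le\|v\|\le6$ we have $\mathbb E\gamma(v)\le e^{-2}$. The shell has a $1/(18\Lambda)$-net of size at most $(C\Lambda)^p$. For $c_1$ small, Hoeffding's inequality gives $\gamma\le\frac13$ on this net with probability tending to one. Hence $\gamma\le\frac12$ on the shell, and $\|\Phi(x)-\Phi(x')\|^2=2-2\gamma(x-x')\ge1$. ∎

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define decoders

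$$\psi_j(y)=\min\Big\{1,\ \inf_{\|x'\|\le3}\Big[\operatorname{clip}(\sqrt p\,x'_j)+4\big(\|y-\Phi(x')\|-\tfrac14\big)_+\Big]\Big\}.$$

Each $\psi_j$ is 4-Lipschitz and takes values in $[-1,1]$. If $\|x\|\le3$ and $\|y-\Phi(x)\|\le\frac14$, then

$$\big|\psi_j(y)-\operatorname{clip}(\sqrt p\,x_j)\big|\le\tfrac1{100}.\tag{9}$$

Indeed, $x'=x$ has no penalty. Any $x'$ at distance at least $2/\Lambda$ from $x$ has penalty at least 2. Any nearer $x'$ changes the clipped term by at most $2\sqrt p/\Lambda=\frac1{100}$.

### C.2 The clients

Write a model as $u=(\zeta,x,y)\in\mathbb R^2\times\mathbb R^p\times\mathbb R^{d-p-2}$, and let $\phi$ be the polar angle of $\zeta$.

Fix smooth $2\pi$-periodic functions $b_1,b_2\ge0$ with disjoint supports, each with integral $40\pi$ over a period. Fix a smooth periodic $\rho$ with values in $[0,1]$, equal to 1 on the support of $b_1$ and to 0 on the support of $b_2$. Choose periodic functions $w\ge1$ and $a$ with

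$$w'=b_1-b_2,\qquad a'=1+b_1/20-b_2/10 .$$

They exist because both right sides have integral zero.

Let $G(t)=\frac14-\frac12t^2$ for $t\le\frac12$ and $G(t)=\frac12(t-1)^2$ for $t\ge\frac12$. Put

$$B(u)=G(\|\zeta\|)+\tfrac12(\|x\|-2)_+^2+\tfrac12(\|y\|-2)_+^2 .$$

The function $B-\frac12\|u\|^2$ is $C$-Lipschitz and $C$-smooth. Let $\chi$ be a smooth cutoff that equals 1 near $\{B\le\frac1{32}\}$, is supported in $\{\frac12\le\|\zeta\|\le2,\ \|x\|\le3,\ \|y\|\le3\}$, and has first and second derivatives bounded by $C$.

Fix a small absolute constant $\eta$, and set $\nu=C_0\epsilon/\eta$. There are $2p$ client types $(j,\sigma)\in[p]\times\{\pm1\}$, with losses

$$F_{j,\sigma}=B-\tfrac12\|u\|^2+\chi\Big[\nu\Big(\tfrac12w(\phi)\|x\|^2+a(\phi)+\tfrac12\|y-\rho(\phi)\Phi(x)\|^2\Big)-\sigma w(\phi)x_j\Big].$$

Whenever $\nu\le d^{-3/2}$, Lemma C.1 shows that these losses are $C_0$-Lipschitz and $C_0$-smooth for an absolute $C_0$. The hypothesis $\epsilon\le cd^{-3/2}$ ensures this condition.

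For a client set, let $\bar\theta$ be $\nu^{-1}$ times the average of the vectors $\sigma e_j$. Put $Q(x)=\frac12\|x\|^2-\langle x,\bar\theta\rangle$. Then

$$\hat f=B+\nu\chi H,\qquad H=wQ+a+\tfrac12\|y-\rho\Phi\|^2 .$$

**Lemma C.2.** *Suppose $\frac12\le\|\bar\theta\|\le2$. If $\|\nabla\hat f(u)\|\le\eta\nu$ and $\hat f(u)\le\min\hat f+\frac1{64}$, then*

$$\|x\|\le3,\qquad Q(x)<-\tfrac1{20},\qquad\|y-\Phi(x)\|\le\tfrac14 .$$

*Proof.* Since $|\chi H|\le C$ and $\nu$ is small, the condition on the value gives $B(u)\le\frac1{32}$. So $\chi=1$ near $u$, $\|\zeta\|\le\frac54$ and $\|x\|\le3$.

We have $\nabla_y\hat f=\nabla_yB+\nu(y-\rho\Phi)$. The two terms have nonnegative inner product, so $\|y-\rho\Phi\|\le\eta$.

The function $B$ does not depend on $\phi$. For $\eta$ small, the angular derivative of $\hat f$ therefore gives

$$\Big|1+b_1\big(Q+\tfrac1{20}\big)-b_2\big(Q+\tfrac1{10}\big)\Big|\le\eta\big(\tfrac54+\|\rho'\|_\infty\big)<1.\tag{10}$$

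Suppose $b_2(\phi)>0$. Then $b_1=\rho=0$ and $\nabla_x\hat f=\nabla_xB+\nu w(x-\bar\theta)$. These two terms also have nonnegative inner product, so $\|x-\bar\theta\|\le\eta$. Then $Q\le\eta^2/2-\frac18\le-\frac1{10}$, which contradicts (10).

Hence $b_2(\phi)=0$. Now (10) forces $b_1(\phi)>0$ and $Q<-\frac1{20}$. In particular $\rho(\phi)=1$, which gives the last claim. ∎

### C.3 Completing the proof

Draw $\vartheta$ uniformly from $[-1,1]^p$ and put $\theta=\vartheta/\sqrt p$. Draw the clients from

$$\mathcal C_\vartheta(j,\sigma)=\frac{1+\sigma\nu\sqrt p\,\vartheta_j}{2p}\ \ge\ \frac1{4p}.$$

Then $\bar\theta$ has mean $\theta$, and $\mathbb E\|\bar\theta-\theta\|^2\le1/(m\nu^2)$. Also, $\|\theta\|^2$ concentrates at $\frac13$.

With suitable constants in the theorem, the following hold together with probability at least $0.99$:

- $\|\theta\|^2\ge0.3$;
- $\|\bar\theta-\theta\|\le\frac1{300}$;
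- the output of $\mathcal A$ satisfies the hypotheses of Lemma C.2.

For $|v|\le1$ and real $t$, we have $v\operatorname{clip}(t)\ge vt-t^2/2$. On the event above, (9) and Lemma C.2 thus give

$$\frac1p\sum_j\vartheta_j\psi_j(y)\ge\langle\theta,x\rangle-\frac{\|x\|^2}2-\frac1{100}\ge\frac3{100}.$$

The left side is always at least $-1$, so its expectation is at least $\frac1{100}$.

Let $g_j(\vartheta)=\mathbb E[\psi_j(y)\mid\vartheta]$, which is a polynomial in $\vartheta$. Integration by parts gives

$$\frac p{100}\le\sum_j\mathbb E[\vartheta_jg_j]=\sum_j\mathbb E\Big[\frac{1-\vartheta_j^2}2\,\partial_jg_j\Big].\tag{11}$$

Let $\Psi_j(\mathcal S)$ be the mean of $\psi_j(y)$ under $P_{\mathcal S}$. Let $\mathcal S^{i,j,\sigma}$ be $\mathcal S$ with client $i$ set to type $(j,\sigma)$. Differentiating the product law of the clients,

$$\partial_jg_j=\frac\nu{2\sqrt p}\sum_{i=1}^m\mathbb E\big[\Psi_j(\mathcal S^{i,j,+})-\Psi_j(\mathcal S^{i,j,-})\,\big|\,\vartheta\big].$$

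Compare both terms with $\Psi_j(\mathcal S)$. Each $\psi_j$ is 4-Lipschitz, and each type has probability at least $1/(4p)$. So for every $\vartheta$,

$$\sum_j|\partial_jg_j|\le\frac{2\nu}{\sqrt p}\sum_{i,j,\sigma}\mathbb E\big[W_1(P_{\mathcal S},P_{\mathcal S^{i,j,\sigma}})\,\big|\,\vartheta\big]\le8\nu\sqrt p\;m\operatorname{stab}(\mathcal A).$$

Substituting into (11) yields $\operatorname{stab}(\mathcal A)\ge\sqrt p/(400\,m\nu)$. Since $\nu=C_0\epsilon/\eta$ and $p\ge cd/\log d$, rescaling gives Theorem 3.6(b). ∎
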